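# Polynomial Images of a Hilbert Ball in $\mathbb R^m$ under a Uniform Boundary Condition: Sharp Degree Bounds for Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A theorem of Ledyaev asserts that a nonlinear image of a convex set is convex if an inequality of Polyak type holds near the boundary and the derivative is surjective inside. We show that this fails for the ball of every infinite-dimensional Hilbert space. The counterexample is an explicit polynomial mapping of degree 8 into the plane. For mappings into $\mathbb R^m$ that satisfy the boundary inequality strictly, with constants uniform over the sphere, we prove that no counterexample of lower degree exists. In the same class, with no assumption inside the ball, the least degree of a mapping with nonconvex image is 6. We also determine all images of an infinite-dimensional Hilbert ball under smooth submersions into $\mathbb R^m$ that equal an orthogonal projection near the sphere.

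## 1. INTRODUCTION

Can one tell that a nonlinear image of a ball is convex by estimating the mapping only on the boundary sphere?

Let $\mathbb X$ be a real Hilbert space of dimension at least two, with closed unit ball $B$ and unit sphere $\Sigma$. For a mapping $F\colon\mathbb X\to\mathbb R^m$ and a closed convex cone $K\subset\mathbb R^m$, put
$$G(B):=F(B)+K,\qquad K^*:=\{e\colon \langle e,k\rangle\le0\ \ \forall\,k\in K\},\qquad f_e:=\langle e,F\rangle .$$

An affirmative answer is stated by Ledyaev in [10, Theorem 4.2]. For the set $B$, that theorem has two hypotheses. The first is the surjectivity condition
$$F'(x)\mathbb X+K=\mathbb R^m\qquad\forall\,x\in B. \tag{1.1}$$
The second is that every $x_0\in\Sigma$ has a neighborhood in $B$ on which
$$\|F'(x)-F'(u)\|\le L(x_0)\|x-u\|,\qquad \|\nabla f_e(x)\|\ge\nu(x_0)\|e\|\quad\forall\,e\in K^*, \tag{1.2}$$
where $0<L(x_0)\le\nu(x_0)$. Its conclusion is that $G(B)$ is convex.

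We show that this conclusion can fail for polynomials, and we find the degree at which the failure begins under the uniform boundary condition
$$\sup_{x\in\Sigma}\|f_e''(x)\|<\inf_{x\in\Sigma}\|\nabla f_e(x)\|\qquad\forall\,e\in K^*\setminus\{0\}. \tag{1.3}$$
For a $C^2$ mapping, (1.3) follows from (1.2) if $L<\nu$ and these constants do not depend on $x_0$. It also follows if they do depend on $x_0$ and $3L(x_0)\le\nu(x_0)$ (see Remark 3.1).

**Theorem 1.1.** *Let $F\colon\mathbb X\to\mathbb R^m$ be a $C^2$ mapping with $F'$ bounded on $B$, and let* (1.3) *hold. Suppose that one of the following conditions is satisfied*:

(i) *$F$ is a polynomial of degree at most $5$*;

(ii) *$F$ is a polynomial of degree at most $7$, and* (1.1) *holds*;

(iii) *$\inf_B\|\nabla f_e\|>0$ for every $e\in K^*\setminus\{0\}$.*

*Then $G(B)$ is the closed convex set*
$$D:=\Big\{y\in\mathbb R^m\colon\ \langle e,y\rangle\le\sup_\Sigma f_e\ \ \forall\,e\in K^*\Big\}. \tag{1.4}$$

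**Theorem 1.2.** *Let $\mathbb X$ be infinite-dimensional, and let $\Pi$ be the orthogonal projection onto a subspace identified with $\mathbb R^m$. Suppose that $K^*$ is not contained in a line. Then there is a polynomial $F\colon\mathbb X\to\mathbb R^m$ of degree $8$ such that*

(a) *$F'(x)$ is surjective for every $x\in\mathbb X$*;

(b) *$F(x)=\Pi x$, $F'(x)=\Pi$, and $F''(x)=0$ for every $x\in\Sigma$*;

(c) *the closure of $G(B)$ is not convex.*

In particular, one can take $m=2$ and $K=\{0\}$. The restriction on $K$ is necessary: if $K^*$ lies in a line, then $K$ contains a hyperplane, and $G(B)$ is convex for every continuous $F$.

By (b), the ratio $L/\nu$ in (1.2) can be taken arbitrarily small, so no change of constant repairs the theorem in [10]. Case (iii) gives a correct replacement in the present setting. In finite dimensions, (iii) follows from (1.1) by compactness.

Theorem 1.2 shows that the number 7 in Theorem 1.1 is sharp. We also show that 5 cannot be replaced by 6, and that the right-hand side of (1.3) cannot be multiplied by any constant greater than one. For smooth mappings much more can happen. If $\dim\mathbb X=\infty$, the images of $B$ under submersions equal to $\Pi$ near $\Sigma$ are exactly the sets $\Pi B\cup U$, where $U$ is a connected open set containing the interior of $\Pi B$ (Theorem 4.1). This bears on Lebourg's question [9], quoted in [10], about a global form of Polyak's convexity principle.

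That principle [11] and its extensions [2, 14] use a modulus of surjectivity that is uniform on the whole ball. The use of Klee's local-to-global theorem [8] for images goes back to Bobylev, Emel'yanov, and Korovin [5]. Reißig [12, Corollary 3.3] gave a boundary criterion for diffeomorphisms under the assumption that the image is closed. The local-to-global principle in [4] assumes that the mapping is proper. Cases (i) and (ii) of Theorem 1.1 make none of these assumptions.

Our examples build on the known possibility of avoiding critical points in infinite dimensions. Bessaga's construction [3] gives a diffeomorphism of $\mathbb X$ onto $\mathbb X\setminus\{0\}$ that is the identity outside a small ball. This already conflicts with [10, Theorem 4.2] when the target is $\mathbb X$, although the image of $B$ then has convex closure. Azagra and Cepedello Boiso [1] proved that continuous mappings from $\ell_2$ to $\mathbb R^m$ can be approximated by smooth submersions. Neither result concerns polynomials. The idea of using the multiplication operator on $L_2[0,1]$ is due to Shkarin [13], who obtained a quartic polynomial violating Rolle's theorem; see also [6]. Our main work is the lower bound on the degree, for which we know of no earlier counterpart.

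Section 2 contains two lemmas on scalar functions. Theorem 1.1 is proved in Section 3, and the examples are constructed in Section 4.

## 2. NOTATION AND AUXILIARY RESULTS

All polynomials are assumed continuous, so they and their derivatives are bounded on $B$. The second derivative of a scalar function is identified with a self-adjoint operator. We write $\operatorname{dist}$ for the geodesic distance on $\Sigma$. It makes $\Sigma$ a complete metric space of diameter $\pi$.

The first lemma bounds from below the gap between a value of a function on the sphere and its maximum there.

**Lemma 2.1.** *Let $f\colon\mathbb X\to\mathbb R$ be a $C^2$ function such that, for some constant $\kappa$,*
$$\|f''(x)\|\le\kappa<1\le\|\nabla f(x)\|\qquad\forall\,x\in\Sigma. \tag{2.1}$$
*Then $n:=\nabla f/\|\nabla f\|$ has a unique fixed point $p\in\Sigma$, and*
$$f(p)=M:=\sup_\Sigma f,\qquad (1-\kappa)\operatorname{dist}(x,p)\le\operatorname{dist}(x,n(x))\quad\forall\,x\in\Sigma. \tag{2.2}$$
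*Moreover, if $x,u\in\Sigma$, $\gamma:=\langle\nabla f(x),u-x\rangle$, and $d:=\|u-x\|$, then*
$$M-f(x)\ge\max\Big\{0,\ \frac{3\gamma}{16}+\frac{3d^2}{128},\ \frac\gamma4,\ \frac{3\gamma}4-\frac{d^2}2\Big\}. \tag{2.3}$$

**Proof.** Put $w:=\|\nabla f\|$. Along any smooth curve in $\Sigma$ we have $\|\dot n\|\le\|f''\dot x\|/w\le\kappa\|\dot x\|$. Thus $n$ is a contraction of $\Sigma$. This gives the point $p$ and the inequality in (2.2).

Let $c(x):=\langle n(x),x\rangle$, and consider the flow of the bounded Lipschitz tangent field $\dot x=n-cx$ on $\Sigma$. We have $\dot n\perp n$ and $\|\dot x\|^2=\|x-cn\|^2=1-c^2$. Hence
$$\dot c=1-c^2+\langle\dot n,x-cn\rangle,\qquad (1-\kappa)(1-c^2)\le\dot c\le2(1-c^2),$$
and $\dot f=w(1-c^2)\ge\dot c/2$.

If $c>-1$ at the initial point $x$, then $c\to1$ along the trajectory, which therefore converges to $p$. Integration gives
$$f(p)-f(x)\ge\tfrac12(1-c(x)). \tag{2.4}$$
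The equality $c=-1$ holds only at the unique fixed point of the contraction $-n$. By continuity, (2.4) holds on all of $\Sigma$. In particular, $f(p)=M$.

Next we prove that
$$M-f(x)\ge\tfrac34\gamma-\tfrac12d^2. \tag{2.5}$$
The point $x+\frac34(u-x)$ lies on a chord of $B$ orthogonal to $x$, possibly a degenerate one. One endpoint $v\in\Sigma$ of this chord satisfies
$$\langle\nabla f(x),v-x\rangle\ge\tfrac34\gamma,\qquad \langle v,x\rangle=1-\tfrac38d^2.$$
Let $x(t)$, $0\le t\le s$, be a shortest unit-speed arc from $x$ to $v$. Then $\sin^2(s/2)=3d^2/16\le3/4$, so $\cos(s/2)\ge1/2$. Integration by parts yields
$$f(v)-f(x)=\langle\nabla f(x),v-x\rangle+\int_0^s\langle f''(x(t))\dot x(t),v-x(t)\rangle\,dt .$$
The absolute value of the integral is at most
$$\int_0^s2\sin\frac t2\,dt=\frac{4\sin^2(s/2)}{1+\cos(s/2)}\le\frac{d^2}2 .$$
Since $f(v)\le M$, this proves (2.5).

From now on $n$, $w$, and $c$ are evaluated at $x$. For $u=n$, inequality (2.5) reads $M-f(x)\ge(3w/4-1)(1-c)$. Adding one third of this inequality to two thirds of (2.4), we obtain
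$$M-f(x)\ge\frac w4(1-c)=\frac w8\|n-x\|^2 .$$
For an arbitrary $u\in\Sigma$ we have $\gamma=\frac w2(\|n-x\|^2-\|n-u\|^2)$. Therefore, for $\lambda\in[0,1]$,
$$M-f(x)-\frac{\lambda\gamma}4\ge\frac w8\big((1-\lambda)\|n-x\|^2+\lambda\|n-u\|^2\big)\ge\frac{\lambda(1-\lambda)}8d^2 .$$
The values $\lambda=0,\frac34,1$ give the first three bounds in (2.3). $\square$

The second lemma substitutes for compactness. If an interior supremum produces no critical point, then near-maximizers have directions of almost nonnegative curvature, and these can be chosen orthogonal to the radius.

**Lemma 2.2.** *Let $f\colon\mathbb X\to\mathbb R$ be a polynomial with no critical points in $B$, and suppose that $M_0:=\sup_Bf>M:=\sup_\Sigma f$. Then for every $\delta>0$ there exist $x\in\operatorname{int}B$ and a unit vector $v\perp x$ such that*
$$f(x)>M_0-\delta,\qquad\langle f''(x)v,v\rangle>-\delta .$$

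**Proof.** Otherwise there is $\delta\in(0,M_0-M)$ such that
$$\langle f''(x)v,v\rangle\le-\delta\|v\|^2\quad\text{whenever }x\in B,\ f(x)>M_0-\delta,\ v\perp x. \tag{2.6}$$
We will produce a critical point of $f$.

We first claim that there is $N>0$ such that, for all $x\in B$ with $f(x)>M_0-\delta/2$,
$$\langle f''(x)v,v\rangle-N\langle x,v\rangle^2\le-\frac\delta2\|v\|^2\qquad\forall\,v\in\mathbb X. \tag{2.7}$$
Choose $\rho>0$ so that $|f(x)-f(0)|<\delta/2$ and $\|f''(x)-f''(0)\|<\delta/2$ for $\|x\|<\rho$. If the point $x$ in (2.7) has norm less than $\rho$, then (2.6) applies at the origin to every $v$, and (2.7) follows. If $\|x\|\ge\rho$, write $v=v_0+\alpha x/\|x\|$ with $v_0\perp x$, and put $C:=\sup_B\|f''\|$. Then
$$\langle f''(x)v,v\rangle\le-\delta\|v_0\|^2+2C|\alpha|\,\|v_0\|+C\alpha^2\le-\frac\delta2\|v\|^2+\Big(\frac\delta2+C+\frac{2C^2}\delta\Big)\alpha^2 .$$
Since $\alpha^2\le\langle x,v\rangle^2/\rho^2$, the claim follows.

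Introduce a real variable $s$ and set
$$h(x,s):=f(x)-\frac N2\tau^2,\qquad\tau:=\frac12\|x\|^2-s .$$
Then
$$h_x=\nabla f-N\tau x,\qquad h_s=N\tau,\qquad h_{xs}=Nx,\qquad h_{xx}=f''-N\,x\otimes x-N\tau I .$$
Choose $\varepsilon\in(0,\delta/2)$ with $\sqrt{2N\varepsilon}\le\delta/4$, and let
$$\Omega:=\{(x,s)\in B\times\mathbb R\colon\ h(x,s)>M_0-\varepsilon\}.$$
This set is nonempty and bounded. It does not meet $\Sigma\times\mathbb R$, so it is open in $\mathbb X\times\mathbb R$. On $\Omega$ we have $N|\tau|\le\delta/4$, and (2.7) gives
$$h_{xx}\le-\frac\delta4I. \tag{2.8}$$

Take $(x_0,s_0)\in\Omega$ and solve $\dot x=h_x(x,s_0)$, $x(0)=x_0$. Along the solution $h$ does not decrease, and $\|h_x\|$ decays exponentially by (2.8). The solution thus has finite length and stays in the closed set $\{x\in B\colon h(x,s_0)\ge h(x_0,s_0)\}$. Hence it exists for all positive times and converges to a point $x_1$ with $(x_1,s_0)\in\Omega$ and $h_x(x_1,s_0)=0$.

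Now let $\xi$ be the maximal solution, with graph in $\Omega$, of
$$\xi'(s)=-N\,h_{xx}(\xi(s),s)^{-1}\xi(s),\qquad\xi(s_0)=x_1 .$$
Differentiation shows that $h_x(\xi(s),s)\equiv0$. The interval of existence is bounded, and $\|\xi'\|\le4N/\delta$, so $\xi$ has limits at both ends. By maximality, the limiting points of the graph lie outside $\Omega$. Thus $h(\xi(s),s)$ tends to $M_0-\varepsilon$ at both ends.

By Rolle's theorem in one variable, $h_s(\xi(s),s)=0$ for some $s$. At that point $\tau=0$ and $\nabla f(\xi(s))=h_x(\xi(s),s)=0$, a contradiction. $\square$

## 3. PROOF OF THEOREM 1.1

**The inclusion $D\subset G(B)$.** This part uses none of (i)–(iii). For $e\in K^*\setminus\{0\}$, a positive multiple of $f_e$ satisfies (2.1). Let $n_e$, $\kappa(e)$, and $p(e)$ be the corresponding objects in Lemma 2.1.

If $e'\to e$ in $K^*\setminus\{0\}$, then $n_{e'}\to n_e$ uniformly on $\Sigma$, since $F'$ is bounded there and $\nabla f_e$ is bounded away from zero. By (2.2),
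$$(1-\kappa(e))\operatorname{dist}(p(e'),p(e))\le\operatorname{dist}\big(n_{e'}(p(e')),n_e(p(e'))\big)\to0 .$$
Consequently, $\xi(e):=\|e\|p(e)$, $\xi(0):=0$, is a continuous mapping into $B$ of the compact convex set $Q:=\{e\in K^*\colon\|e\|\le1\}$.

Fix $y\in D$. We use the standard existence argument for variational inequalities (cf. [7]). By Brouwer's theorem, the mapping that sends $e\in Q$ to the point of $Q$ nearest to $e+y-F(\xi(e))$ has a fixed point $e_0$. The vector $k:=y-F(\xi(e_0))$ then satisfies
$$\langle k,e\rangle\le\langle k,e_0\rangle\qquad\forall\,e\in Q. \tag{3.1}$$
If $\|e_0\|=1$, then $\langle k,e_0\rangle=\langle e_0,y\rangle-\sup_\Sigma f_{e_0}\le0$. If $\|e_0\|<1$, we obtain $\langle k,e_0\rangle\le0$ by substituting $e=(1+t)e_0$ with small $t>0$ in (3.1). In both cases $k\in K^{**}=K$, so $y\in G(B)$.

**The inclusion $G(B)\subset D$.** Fix $e\in K^*\setminus\{0\}$, and let $f$ be a positive multiple of $f_e$ satisfying (2.1). It suffices to prove the maximum principle
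$$M_0:=\sup_Bf\le M:=\sup_\Sigma f. \tag{3.2}$$

*Case* (i). Every interior point of $B$ lies on a chord $[x,p]$ with $x\in\Sigma\setminus\{p\}$. Consider the polynomial
$$P(t):=\frac{f(x+t(p-x))-M}{\|p-x\|^2}$$
of degree at most 5, and put $\Gamma:=P'(0)$. By (2.1) and the equality $n(p)=p$,
$$P(1)=0,\qquad P'(1)\ge\tfrac12,\qquad P''(0)\le1,\qquad P''(1)\le1 .$$
By (2.3),
$$-P(0)\ge\varphi(\Gamma):=\max\Big\{0,\ \frac{3\Gamma}{16}+\frac3{128},\ \frac\Gamma4,\ \frac{3\Gamma}4-\frac12\Big\}.$$

For $r>0$, expansion in the Bernstein basis gives
$$\begin{aligned}(1+r)^5P\Big(\frac r{1+r}\Big)={}&P(0)(1+5r+10r^2)+P'(0)(r+4r^2)+\tfrac12P''(0)r^2\\&+P(1)(10r^3+5r^4+r^5)-P'(1)(4r^3+r^4)+\tfrac12P''(1)r^3 .\end{aligned}$$
The right-hand side is at most
$$R(\Gamma):=-\varphi(\Gamma)(1+5r+10r^2)+\Gamma(r+4r^2)+\tfrac12(r^2-3r^3-r^4).$$
For fixed $r$, the function $R$ is piecewise affine with corners at $-1/8$, $3/8$, and $1$. It increases to the left of the first corner and decreases to the right of the last, so its maximum is attained at a corner. We compute
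$$\begin{aligned}8R(-1/8)&=-r-12r^3-4r^4,\\32R(3/8)&=-3-3r+34r^2-48r^3-16r^4,\\4R(1)&=-1-r+8r^2-6r^3-2r^4 .\end{aligned}$$
All three values are nonpositive, because the arithmetic–geometric mean inequality gives
$$3+24r^3+24r^3\ge36r^2,\qquad1+3r^3+3r^3\ge6r^2,\qquad\tfrac r2+\tfrac r2+2r^4\ge2r^2 .$$
Thus $P\le0$ on $[0,1]$, which proves (3.2).

*Case* (ii). Condition (1.1) implies that $f$ has no critical points in $B$. Indeed, at such a point the nonzero functional $\langle e,\cdot\rangle$ would be nonpositive on $F'(x)\mathbb X+K=\mathbb R^m$.

Suppose that $M_0>M$. Take $x_j$ and $v_j$ from Lemma 2.2 with $\delta=1/j$, and put
$$h_j:=(1-\|x_j\|^2)^{1/2}v_j,\qquad P_j(t):=f(x_j+th_j).$$
Since $v_j\perp x_j$, both points $x_j\pm h_j$ lie on $\Sigma$. The polynomials $P_j$ have degree at most 7 and are uniformly bounded on $[-1,1]$. A subsequence therefore converges coefficientwise to a polynomial $P$ with
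$$P\le M_0\ \text{ on }[-1,1],\qquad P(0)=M_0,\qquad P''(0)\ge0 .$$
It follows that $P''(0)=0$, so the even part of $P$ has the form $M_0+\alpha t^4+\beta t^6$.

The linear functional
$$\Lambda(P):=P(1)-\tfrac38P'(1)+\tfrac1{24}P''(1)$$
preserves constants and annihilates $t^4$ and $t^6$. Writing $\check P(t):=P(-t)$, we obtain
$$\Lambda(P)+\Lambda(\check P)=2M_0. \tag{3.3}$$

On the other hand, apply (2.3) with $x=x_j+h_j$ and $u=x_j-h_j$. Here $\gamma=-2P_j'(1)$ and $P_j''(1)\le\|h_j\|^2=d^2/4$. Since $1/96<3/128$,
$$\Lambda(P_j)\le f(x)+\frac{3\gamma}{16}+\frac{d^2}{96}\le M .$$
Interchanging $x$ and $u$ gives $\Lambda(\check P_j)\le M$. In the limit these two inequalities contradict (3.3).

*Case* (iii). If $M_0>M$, Ekeland's variational principle gives interior points of $B$ at which $\|\nabla f\|$ is arbitrarily small. This contradicts (iii).

Thus (3.2) holds in all three cases, and $G(B)=D$. $\square$

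**Remark 3.1.** Let a $C^2$ mapping satisfy (1.2) with $3L(x_0)\le\nu(x_0)$ for all $x_0\in\Sigma$. For nonzero $e\in K^*$, the function $\log\|\nabla f_e\|$ is then $\frac13$-Lipschitz on $\Sigma$. Hence
$$\sup_\Sigma\|f_e''\|\le\tfrac13\exp(\pi/3)\inf_\Sigma\|\nabla f_e\|,$$
and (1.3) follows because $\exp(\pi/3)<3$. Thus the degree bounds also hold for point-dependent constants with this margin. We do not decide whether they hold under the bare inequality $L(x_0)\le\nu(x_0)$.

## 4. NONCONVEX IMAGES OF THE BALL: EXAMPLES

Let $\mathbb X=\mathbb R^m\oplus\mathbb H$, where $\mathbb H$ is an infinite-dimensional Hilbert space, and write $x=(y,z)$. Fix a nonnegative self-adjoint operator $T$ on $\mathbb H$ that has no eigenvectors and has norm $256/27$. For instance, represent $\mathbb H$ as an orthogonal sum of copies of $L_2[0,1]$ and multiply by $256t/27$ in each copy. Define
$$q(x):=(1-\|x\|^2)^3\langle Tz,z\rangle. \tag{4.1}$$
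This polynomial has degree 8 and is nonpositive outside $B$. It vanishes on $\Sigma$ together with its first two derivatives.

**Lemma 4.1.** (a) *If $\nabla q(x)\in\mathbb R^m$, then $\nabla q(x)=0$.*

(b) *For fixed $y$ with $\|y\|<1$, the values of $q$ at the points $(y,z)\in B$ form the interval $[0,(1-\|y\|^2)^4)$.*

**Proof.** The component of $\nabla q(x)$ in $\mathbb H$ is
$$2(1-\|x\|^2)^2\big[(1-\|x\|^2)Tz-3\langle Tz,z\rangle z\big].$$
Since $T$ has no eigenvectors, it vanishes only if $x\in\Sigma$ or $z=0$. In both cases the whole gradient vanishes. This proves (a).

The supremum of $\langle Tz,z\rangle$ over unit vectors is $256/27$. It is not attained, since a maximizer would be an eigenvector. Also, $\max_{0\le s\le A}(A-s)^3s=27A^4/256$. Taking $A=1-\|y\|^2$, we see that the values in (b) have minimum $0$ and an unattained supremum $A^4$. They form an interval by connectedness. $\square$

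### 4.1. Polynomial mappings

Suppose that $K^*$ contains two linearly independent unit vectors $a$ and $a'$. Choose $b\in\mathbb R^m$ with $\langle a,b\rangle=0$ and $\langle a',b\rangle=20$, and consider the compact set
$$E:=\{y+sb\colon\ \|y\|\le1,\ 0\le s\le(1-\|y\|^2)^3\}.$$
The set $E+K$ is closed, and
$$\tfrac12(a+b)\notin E+K. \tag{4.2}$$
Indeed, suppose that $\frac12(a+b)=y+sb+k$ with $y,s$ as above and $k\in K$. Taking the inner product with $a$ gives $\|y\|\ge1/2$, so $s\le27/64$. Taking the inner product with $a'$ then gives $19/2\le1+20\cdot27/64=151/16$, which is false.

**Proof of Theorem 1.2.** Put
$$F(x):=y+q(x)b. \tag{4.3}$$
Assertion (b) follows from (4.1).

If $\nabla f_e(x)=e+\langle e,b\rangle\nabla q(x)$ vanished for some $e\ne0$, then $\nabla q(x)$ would be a nonzero vector in $\mathbb R^m$. Lemma 4.1(a) excludes this, so $F'(x)$ is surjective.

By Lemma 4.1(b), $F(B)\subset E$ and $sb\in F(B)$ for $0\le s<1$. Also, $F(a,0)=a$. Thus the closure of $G(B)$ contains $a$ and $b$ and lies in $E+K$. By (4.2), it is not convex. $\square$

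**Remark 4.1.** The mapping (4.3) satisfies all the hypotheses of [10, Theorem 4.2]. Describe $B$ by the function $V(x)=(\|x\|^2-1)/2$. In the notation of that paper, $\widehat\alpha=1/2$ and $\widehat\beta=1$, so its inequality (4.27) becomes $\widehat L\le\widehat\nu$. By Theorem 1.2(b) and continuity, we can take $\widehat\nu=1/2$ and any $\widehat L\in(0,1/2]$ near each point of $\Sigma$. Assumption 4.3 of [10] holds in every Hilbert space, and Assumption 4.5 holds with $x_*=(1-t)x_0$ for small $t>0$.

The argument in [10] invokes Klee's theorem, which requires a closed set. In our example $F(B)$ is bounded but not closed. The function $f_{a'}$ is at most $1$ on $\Sigma$, has supremum at least $20$ on $B$, and has no critical points, so its supremum is not attained.

**Proposition 4.1.** (a) *Theorem* 1.1(i) *fails for degree $6$, even if $\mathbb X=\mathbb R^2$ and $F''=0$ on $\Sigma$.*

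(b) *If the right-hand side of* (1.3) *is multiplied by any constant greater than one, then all three cases of Theorem* 1.1 *fail for a quadratic mapping from $\mathbb R^3$ to $\mathbb R^2$.*

**Proof.** Take $m=2$ and $K=\{0\}$.

For (a), put $F(x):=x+(1-\|x\|^2)^3b$. On $\Sigma$ we have $F'=I$ and $F''=0$, so (1.3) holds. Since $F(B)\subset E$, $F(a)=a$, and $F(0)=b$, relation (4.2) shows that $F(B)$ is not convex.

For (b), we use a variant of Reißig's mapping [12, Example 3.4]:
$$F(x):=\big(x_1+\tfrac c2x_2^2,\ x_2+x_3\big),$$
where $c>1$ is smaller than the given constant. At every point, $\|\nabla f_e\|\ge\|e\|$ and $\|f_e''\|\le c\|e\|$. The first component of $F$ attains its maximum on $B$ at exactly two points, $(c^{-1},\pm\sqrt{1-c^{-2}},0)$. Their images are distinct, so the midpoint of these images is not in $F(B)$. $\square$

### 4.2. Smooth mappings that are linear near the sphere

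The same polynomial $q$ gives a complete description of the images when $F$ is only required to be smooth. Let $B_m$ denote the closed unit ball of $\mathbb R^m$.

**Theorem 4.1.** *Let $\mathbb X$ be infinite-dimensional. For a set $S\subset\mathbb R^m$, the following conditions are equivalent*:

(i) *$S=F(B)$ for a $C^\infty$ mapping $F\colon\mathbb X\to\mathbb R^m$ that has surjective derivative everywhere and equals $\Pi$ on a neighborhood of $\Sigma$*;

(ii) *$S=B_m\cup U$ for a connected open set $U\supset\operatorname{int}B_m$.*

**Proof.** (i) $\Rightarrow$ (ii). The set $U:=F(\operatorname{int}B)$ is open and connected, and $F(\Sigma)=B_m$. If $\|y\|<1$, choose $z$ with $(y,z)\in\Sigma$. Then $y=F(y,tz)\in U$ for $t<1$ close to $1$.

(ii) $\Rightarrow$ (i). For $0<s<1$ put $\rho(s):=(1-s^{1/4})^{1/2}$. By Lemma 4.1(b),
$$\Pi\{x\in B\colon q(x)=s\}=\rho(s)\operatorname{int}B_m,\qquad\Pi\{x\in B\colon q(x)=0\}=B_m. \tag{4.4}$$

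The set
$$W:=\{(c,R)\in\mathbb R^m\times(0,\infty)\colon\ c+RB_m\subset U\}$$
is open. It is also connected, since a ball in $U$ can be shrunk and then moved along any given path in $U$. Hence there is a $C^\infty$ path $(c,R)\colon(0,1)\to W$ that equals $(0,\rho(s))$ for $s\le1/2$ and visits every point of a countable dense subset of $W$. To obtain it, join these points successively by smooth arcs, stationary near their ends, on parameter intervals accumulating at $1$.

Set $r:=R/\rho$ on $(0,1)$, and extend $c$ and $r$ to $s\le0$ by $c=0$, $r=1$. Since $q<1$ on $\mathbb X$, the formula
$$F(x):=c(q(x))+r(q(x))\,y$$
defines a $C^\infty$ mapping. It equals $\Pi$ on the neighborhood $\{q<1/2\}$ of $\Sigma$. For $e\ne0$,
$$\nabla f_e(x)=r(q)e+\langle e,c'(q)+r'(q)y\rangle\nabla q(x),$$
which is nonzero by Lemma 4.1(a), because $r>0$. Thus $F'(x)$ is surjective everywhere.

Finally, (4.4) and the density of the path in $W$ give
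$$F(B)=B_m\cup\bigcup_{0<s<1}\big(c(s)+R(s)\operatorname{int}B_m\big)=B_m\cup U.\qquad\square$$
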